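# The Blinded Bandit from Stability Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

In the blinded multi-armed bandit, a player who switches arms pays the loss of that round without seeing it. Dekel, Hazan and Koren proved that their Blinded EXP3 algorithm nevertheless has regret at most $6\sqrt{Tk\log k}$. Their proof combines two properties of EXP3: it has low regret, and its distribution moves slowly. We give a shorter proof that does not use the first property. A one-line bound on the movement, applied twice, compares the player to a forecaster that looks one step ahead, and that forecaster's loss is bounded by a telescoping sum. The proof is self-contained and yields the original bound for the original algorithm and learning rate.

## 1 Introduction

In the *adversarial multi-armed bandit problem*, a player picks one of $k$ arms on each of $T$ rounds and sees the loss of that arm only. The EXP3 algorithm of Auer et al. [1] keeps the player's expected total loss within $O(\sqrt{Tk\log k})$ of the best arm's. This excess loss is called *regret*.

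Switching arms can be penalized through the loss or through the feedback. If each switch costs one unit of loss, the optimal regret grows to $\widetilde\Theta(T^{2/3})$ [5]. If each switch instead erases the feedback of its round, we obtain the *blinded bandit* of Dekel, Hazan and Koren [6]. Their main result [6, Theorem 2] is that regret $6\sqrt{Tk\log k}$ is still attainable in this game.

Their algorithm runs EXP3 on a random subset of the rounds, and their proof has four parts. It imports the regret theorem for EXP3, which rests on a second-order expansion and a second-moment bound [2]. It applies that theorem to the random subsequence. It transfers the result to all $T$ rounds, up to an error that depends on how far the player's distribution moves. Finally, it proves *stability*, meaning that this movement is small. The closest later analysis we know is that of Cesa-Bianchi et al. [3], for composite anonymous feedback. It follows the same plan, and it too needs both a regret theorem and a stability bound.

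This paper starts from the observation that stability, which both proofs need anyway, can also do the work of the regret theorem. Let $p_t$ be the player's distribution on round $t$. The loss estimate of round $t$ is unbiased, up to scaling, given the *previous* distribution $p_{t-1}$. The *next* distribution $p_{t+1}$ has already seen that estimate, so Jensen's inequality bounds its cumulative estimated loss. Stability takes us from $p_t$ to each of these two neighbors. We therefore need no EXP3 theorem, no second-order expansion, no second moments, and no auxiliary game on a subsequence.

The individual tools are not ours. The algorithm and the independence behind Lemma 1 come from [6]. The inequality behind Lemma 2 appears in Cesa-Bianchi et al. [4], who trace variants of it to Neu et al. [9]. Comparison with a look-ahead forecaster is the be-the-leader method (see Kalai and Vempala [8]), which György and Joulani [7] used to simplify the analysis of EXP3 with delays. Our contribution is to combine these tools into a direct proof for the blinded bandit.

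Section 2 defines the game, and Section 3 contains the algorithm and the entire proof. Section 4 applies the same proof to longer blind periods, and Section 5 discusses what remains open.

## 2 Problem Setting

Let $\mathcal K=\{1,\dots,k\}$ be the set of arms. We assume $k\ge2$, since the regret is zero when $k=1$. Before play, the environment fixes loss functions $\ell_1,\dots,\ell_T:\mathcal K\to[0,1]$. As in the algorithm of [6], the player starts by naming an initial arm $x_0$ at no cost. On round $t$, the player chooses $x_t\in\mathcal K$ and pays $\ell_t(x_t)$. This number is shown to the player if $x_t=x_{t-1}$, and nothing is shown otherwise. The regret is

$$R(T)=\mathbb E\left[\sum_{t=1}^T\ell_t(x_t)\right]-\min_{x\in\mathcal K}\sum_{t=1}^T\ell_t(x).$$

We treat functions on $\mathcal K$ as vectors and write $p\cdot v=\sum_x p(x)v(x)$. Logarithms are natural.

## 3 Algorithm

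Algorithm 1 is the Blinded EXP3 algorithm of [6], with its multiplicative update unrolled.

> **Algorithm 1: Blinded EXP3** (learning rate $\eta>0$)
>
> Toss independent fair coins $b_0,\dots,b_{T+1}\in\{0,1\}$, and set $u_t=(1-b_t)\,b_{t+1}$.
>
> Let $p_0$ be uniform on $\mathcal K$, and draw $x_0\sim p_0$.
>
> For $t=1,\dots,T$:
>
> 1. Let $p_t(x)=\exp\big(-\eta\sum_{s=1}^{t-1}\hat\ell_s(x)\big)\big/W_t$, where $W_t$ makes the entries sum to one.
> 2. If $u_{t-1}=1$, draw $x_t\sim p_t$. Otherwise set $x_t=x_{t-1}$. Play $x_t$.
> 3. Set $\hat\ell_t(x)=u_t\,\ell_t(x)\,\mathbb 1_{x=x_t}\big/p_t(x)$ for all $x\in\mathcal K$.

Note that $p_1=p_0$, and that the pair $(p_t,x_t)$ can differ from $(p_{t-1},x_{t-1})$ only if $u_{t-1}=1$. Since $u_t=1$ forces $b_t=0$, and hence $u_{t-1}=0$, we have

$$u_t=1\quad\Longrightarrow\quad(p_t,x_t)=(p_{t-1},x_{t-1}).\tag{1}$$

In particular, step 3 uses a loss only when the player is shown it.

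Also, *given $p_t$, the arm $x_t$ has law $p_t$*. Indeed, once the coins are fixed, $(p_t,x_t)$ equals $(p_s,x_s)$ for the fixed time $s\le t$ of the latest draw, and $x_s$ was drawn from $p_s$. Averaging over the coins gives the claim.

**Theorem 1** (Dekel, Hazan and Koren [6, Theorem 2]). *For every loss sequence $\ell_1,\dots,\ell_T:\mathcal K\to[0,1]$, Algorithm 1 with $\eta=\sqrt{\frac{2\log k}{kT}}$ satisfies*

$$R(T)\le6\sqrt{Tk\log k}.$$

The proof uses two lemmas. The first says that $4\hat\ell_t$ is unbiased when viewed from one round earlier.

**Lemma 1.** *For $1\le t\le T$, we have $\mathbb E[\hat\ell_t\mid p_{t-1}]=\ell_t/4$.*

*Proof.* By (1),

$$\hat\ell_t(x)=\ell_t(x)\cdot u_t\cdot\frac{\mathbb 1_{x=x_{t-1}}}{p_{t-1}(x)}.$$

The fraction has mean $1$ given $p_{t-1}$. The factor $u_t$ has mean $1/4$ and is independent of $(p_{t-1},x_{t-1})$, because that pair is generated without consulting $b_t$ or $b_{t+1}$. $\square$

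The second lemma is stability. Here $p_{T+1}$ and $W_{T+1}$ are defined as in step 1.

**Lemma 2.** *For $0\le t\le T$ and every vector $v\ge0$, we have $|(p_{t+1}-p_t)\cdot v|\le\eta\max_x v(x)$.*

*Proof.* The case $t=0$ is trivial. For $t\ge1$, the inequalities $W_{t+1}\le W_t$ and $e^{-z}\ge1-z$ give

$$p_{t+1}(x)\ \ge\ p_t(x)\big(1-\eta\hat\ell_t(x)\big)\ \ge\ p_t(x)-\eta\,\mathbb 1_{x=x_t}.$$

So passing from $p_t$ to $p_{t+1}$ moves at most $\eta$ of probability mass, and any two entries of $v$ differ by at most $\max_x v(x)$. $\square$

*Proof of Theorem 1.* For each round $t$,

$$
\begin{aligned}
\mathbb E[\ell_t(x_t)]=\mathbb E[p_t\cdot\ell_t]
&\le\mathbb E[p_{t-1}\cdot\ell_t]+\eta&&\text{by Lemma 2 with }v=\ell_t\\
&=4\,\mathbb E[p_{t-1}\cdot\hat\ell_t]+\eta&&\text{by Lemma 1}\\
&=4\,\mathbb E[p_t\cdot\hat\ell_t]+\eta&&\text{by (1), as }\hat\ell_t=0\text{ unless }u_t=1\\
&\le4\,\mathbb E[p_{t+1}\cdot\hat\ell_t]+\eta k+\eta&&\text{by Lemma 2 with }v=\hat\ell_t.
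\end{aligned}\tag{2}
$$

The last step also uses $\mathbb E[\max_x\hat\ell_t(x)]\le\sum_x\mathbb E[\hat\ell_t(x)]\le k/4$.

Next, Jensen's inequality gives

$$\eta\,p_{t+1}\cdot\hat\ell_t\ \le\ \log\sum_x p_{t+1}(x)\,e^{\eta\hat\ell_t(x)}\ =\ \log\frac{W_t}{W_{t+1}}.$$

Let $x^\star$ be a best arm for $\ell_1,\dots,\ell_T$. Since $W_1=k$ and $W_{T+1}\ge\exp\big(-\eta\sum_t\hat\ell_t(x^\star)\big)$, summing over $t$ yields

$$\sum_{t=1}^T p_{t+1}\cdot\hat\ell_t\ \le\ \frac{\log k}{\eta}+\sum_{t=1}^T\hat\ell_t(x^\star).\tag{3}$$

Sum (2) over $t$, apply (3), and use $4\,\mathbb E[\hat\ell_t(x^\star)]=\ell_t(x^\star)$. This gives

$$R(T)\ \le\ \frac{4\log k}{\eta}+\eta(k+1)T.$$

For the stated $\eta$, the right-hand side equals $\sqrt2\,(3+1/k)\sqrt{Tk\log k}$, which is less than $6\sqrt{Tk\log k}$. $\square$

## 4 Longer Blind Periods

A footnote in [6] mentions a variant in which each switch blinds the player for $m\ge1$ rounds. Feedback on round $t$ then requires $x_{t-m}=\dots=x_t$, where we set $(p_s,x_s)=(p_0,x_0)$ for $s<0$. The proof above covers this variant once we adopt the schedule of Cesa-Bianchi et al. [3], who obtain a bound of the same order for EXP3 in their model.

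Take independent coins $b_{1-m},\dots,b_{T+1}$ with $\mathbb P(b_s=1)=1/(m+1)$, and set

$$u_t=b_{t+1}\prod_{s=t-m+1}^{t}(1-b_s),\qquad \rho=\mathbb E[u_t]=\frac{1}{m+1}\Big(\frac{m}{m+1}\Big)^m\ge\frac{1}{e(m+1)}.$$

**Theorem 2.** *With this schedule and $\eta=\sqrt{\frac{\log k}{\rho(k+1)T}}$, Algorithm 1 uses only the available feedback and satisfies*

$$R(T)\le2\sqrt{e(m+1)(k+1)\,T\log k}.$$

*Proof.* If $u_t=1$, then $u_s=0$ for all $s\ge0$ with $t-m\le s<t$. Hence $(p_s,x_s)$ is constant for $t-m\le s\le t$, and the feedback is available. This fact replaces (1). Since $u_t$ is independent of $(p_{t-m},x_{t-m})$, the proof of Lemma 1 gives $\mathbb E[\hat\ell_t\mid p_{t-m}]=\rho\,\ell_t$.

Lemma 2 and inequality (3) hold for any schedule. At most one of any $m$ consecutive rounds has $u_s=1$, so Lemma 2 gives $p_t\cdot\ell_t\le p_{t-m}\cdot\ell_t+\eta$. Thus (2) holds with $p_{t-m}$ in place of $p_{t-1}$ and $1/\rho$ in place of $4$. Summing as before,

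$$R(T)\le\frac{\log k}{\rho\eta}+\eta(k+1)T=2\sqrt{\frac{(k+1)T\log k}{\rho}}.$$

The lower bound on $\rho$ completes the proof. $\square$

## 5 Discussion and Open Problems

The chain (2) shows what blindness costs in this analysis. The factor $4$ pays for using a quarter of the rounds, and the additive $\eta$ pays for conditioning one round back. The remaining term $\eta k$ and inequality (3) would be needed for the ordinary bandit as well.

Our argument is closest in form to the delayed-feedback analysis of György and Joulani [7], which also splits the regret into a look-ahead term and a drift term. Their theorem does not apply here, because their player draws a fresh arm on every round and eventually sees every loss it incurs. In the blinded game some losses are never seen, and Lemma 1 together with (1) accounts for them.

We have treated the main theorem of [6], and not its extension to bandit linear optimization. In that setting the loss estimates can be negative, so $W_t$ need not decrease and our proof of Lemma 2 does not apply. Is there an equally short proof there? One can also ask whether stability is avoidable with a different reduction. Can every bandit algorithm with $O(\sqrt T)$ regret be converted, as a black box, into a blinded one with regret of the same order?
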